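\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,microtype,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Sparse Monotone Regression is Easy on Random Supports}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In sparse monotone regression we see a design matrix $X\in\{0,1\}^{N\times d}$ and noisy values of an unknown monotone function of $k$ unknown columns, and we must estimate the noiseless values. The problem contains the learning of monotone $k$-juntas. For fixed $k$, $O(\log d)$ samples suffice, but on a general design every statistical query algorithm needs $d^{\Omega(k)}$ work.

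We show that this barrier disappears, for every design, when the $k$ columns are placed at random. For any constant $\gamma>0$, we reach prediction error $\eps$ from $2^{\poly(k/\eps)}d^{\gamma}$ samples in time $2^{\poly(k/\eps)}\poly(N,d)$. In particular, for some $c>0$, monotone juntas on $(\log d)^c$ random variables are learnable in polynomial time \emph{under every distribution}. For arbitrary real-valued features, we find in time $\poly(d,k/\eps)$ a set of $d^\gamma\poly(k/\eps)$ features that loses at most $\eps$ of the predictive power.

Chandrasekaran, Meka and Stavropoulos proved that random supports make \emph{linear} regression easy. The nonlinear case does not come from a general reduction to independent features: we exhibit a function that is easy under every product distribution and needs $d^{\Omega(\sqrt k)}$ statistical query work on random supports.
\end{abstract}

\section{Introduction}
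Learning a nonlinear function of a few variables hidden among many is a central problem of learning theory and of nonparametric statistics \cite{BL97,MOS04}. We study its monotone case. We are given a design matrix $X\in\{0,1\}^{N\times d}$ with columns $x_1,\dots,x_d$, and labels
\[
y=f_S+\xi,\qquad f_S(n)=f\big(x_{i_1}(n),\dots,x_{i_k}(n)\big)\quad(n\in[N]).
\]
The \emph{support} $S=(i_1,\dots,i_k)$ and the function $f:\{0,1\}^k\to[0,1]$ are unknown, and $\xi$ is $\sigma$-sub-gaussian noise. We assume only that $f$ is \emph{monotone}: in each argument it is either non-decreasing or non-increasing, in a direction we are not told. This covers halfspaces, decision lists, read-once formulas and monotone circuits of any depth. We seek $\widehat y$ with small \emph{prediction error} $\frac1N\sum_n(\widehat y(n)-f_S(n))^2$.

\paragraph{Computational-statistical gap}
For constant error and noise, trying all supports succeeds with $O(2^k+k\log d)$ samples and takes time about $d^k$. If the features are independent fair bits, the relevant ones are exactly those correlated with the label, and time $\poly(2^k,d)$ is enough (see \cite{Ser25}). The difficulty therefore comes from dependence among the features. Can the exponent of $d$ be made independent of $k$ with no restriction on that dependence?

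\paragraph{Current lower bounds}
For worst-case supports the evidence says no. If the design contains every variable together with its negation, an arbitrary function of $k/2$ variables is a monotone function of $k$ columns \cite{KLPV87}. The problem thus inherits the $d^{\Omega(k)}$ statistical query lower bound for sparse parities \cite{BFJ94} and the cryptographic hardness of learning juntas \cite{Var26}.

\paragraph{Known algorithms}
For general juntas under the uniform distribution, the algorithms of \cite{MOS04,Val15} save a constant factor in the exponent. A fixed exponent is known when the design has special structure. Gamarnik and Gaudio \cite{GG19} treat sparse monotone regression with independent uniform features. Juntas are learnable under smoothed product distributions \cite{KST09} and smoothed Markov random fields of small degree and width \cite{CK25}. Sure screening \cite{FL08} assumes that relevant features are marginally correlated with the label.

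Our starting point is the work of Chandrasekaran, Meka and Stavropoulos \cite{CMS25}, who leave the design arbitrary and draw the support at random. They solve sparse \emph{linear} regression in this model by a change of basis followed by a variant of the Lasso. A nonlinear signal need not lie near the span of the columns, so no change of basis can handle it. Applying their theorem to monomials also fails: there are about $d^k$ monomials, and those supported in $S$ are far from a random subset. Symmetrization, in the spirit of \cite{Wim10}, combined with the degree bound of \cite{BT96}, gives time $d^{O(\sqrt k)}$ for constant error on random supports. We know of no earlier bound better than this.

\subsection*{Our results}
A \emph{random support} is a uniformly random $k$-tuple of distinct indices. Our main theorem removes $k$ from the exponent for every design.

\begin{theorem}\label{thm:main}
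There are a universal constant $C$ and a randomized algorithm with the following guarantee. Let $\eps,\delta,\gamma\in(0,1/2)$ and $\Gamma=(1/\delta)^{(k/(\eps\gamma))^C}$. Let $X\in\{0,1\}^{N\times d}$ be any matrix with $N\ge\sigma^2\Gamma d^\gamma$, let $f$ be any monotone function, and let $S$ be a random support. Given $X$, $y=f_S+\xi$ and $k,\eps,\delta,\gamma$, the algorithm runs in time $\poly(N,d,\Gamma)$ and, with probability at least $1-\delta$, has prediction error at most $\eps$.
\end{theorem}

For constant $\eps,\delta,\gamma$ the running time is polynomial for all $k\le(\log d)^{c}$, with $c>0$ universal. For fixed $k$, letting $\gamma$ decrease slowly gives $d^{o(1)}$ samples. No condition number appears, and the support need not be identifiable.

\begin{remark}
Exponential dependence on $k$ cannot be avoided. A monotone function can be arbitrary on the middle layer of the cube, so error $o(1/\sqrt k)$ requires $2^{\Omega(k)}$ samples even for uniform features and a known support.
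\end{remark}

The same algorithm learns under an unknown, arbitrary distribution. In the next two theorems a \emph{sample} is a pair $(x,y)$ with $x\sim\mathcal D$, $y\in[0,1]$ and $\E[y\mid x]=f(x_S)$.

\begin{theorem}\label{thm:pac}
Let $\Gamma$ be as above, with a larger $C$. There is an algorithm that uses $\Gamma d^\gamma$ samples and outputs a hypothesis $\widehat f$, computable in time $\poly(d,\Gamma)$, such that the following holds for every distribution $\mathcal D$ on $\{0,1\}^d$ and every monotone $f$. With probability at least $1-\delta$ over a random support $S$,
\[
\E\big[(\widehat f(x)-f(x_S))^2\big]\le\eps,
\]
where the expectation is over the samples, the algorithm's coins and a fresh $x\sim\mathcal D$.
\end{theorem}

If the goal is only to discard irrelevant features, the cost is polynomial in $k$ and the features may be real, with no moment or smoothness assumption.

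\begin{theorem}\label{thm:select}
Let $\eps,\gamma\in(0,1/2)$ and $N=d^\gamma(k/\eps)^{C/\gamma^2}$ for a universal $C$. There is an algorithm that uses $N$ samples and time $\poly(N,d)$, and outputs $I\subseteq[d]$ with $|I|\le N$, such that the following holds. For every distribution $\mathcal D$ on $\R^d$ and every measurable monotone $f:\R^k\to[0,1]$, the expectation over a random support and the run of the algorithm of
\[
\E_{x\sim\mathcal D}\big[(f(x_S)-\E[y\mid x_I])^2\big]
\]
is at most $\eps$.
\end{theorem}

The set $I$ is guaranteed to be sufficient for prediction even when each relevant feature is redundant given the others, so that no individual feature has a detectable effect.

One might guess that a random support makes every design as easy as a product distribution, whatever the function. Theorem~\ref{thm:lower} refutes this.

\paragraph{Order of quantifiers}
Above, $f$ is fixed before $S$ is drawn. To let an adversary choose $f$ from a finite class $\mathcal F$ after seeing $S$, as the coefficients are chosen in \cite{CMS25}, apply Theorem~\ref{thm:pac} with $\delta/|\mathcal F|$. The bounds keep their form for monotone circuits of size $\poly(k)$. For the class of all monotone Boolean functions, $\Gamma$ becomes doubly exponential in $k$ and the dependence on $d$ is unchanged.

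\section{Notation}
We regard vectors in $\R^N$ as functions of a uniformly random row $n$. Thus $\ip uv=\E_n[u(n)v(n)]$, $\|u\|^2=\ip uu$ and $\|u\|_1=\E_n|u(n)|$. Products of vectors are entrywise. We write $\Pi_E$ for the orthogonal projection onto $E$, and $j\sim U$ for a uniform element of $U$. The noise assumption means that, given $S$, every fixed $u$ with $\|u\|\le1$ satisfies $\Pr[|\ip u\xi|>s]\le2e^{-Ns^2/(2\sigma^2)}$.

For each $a\in[k]$ we can write $f_S=g+(\partial_af_S)\,x_{i_a}$, where $g$ and $g+\partial_af_S$ are obtained by setting the $a$-th argument of $f$ to $0$ and to $1$. Neither $g$ nor $\partial_af_S$ depends on $i_a$. Monotonicity says that the entries of $\partial_af_S$ have a common sign.

In the proofs, $i_1,\dots,i_k$ are independent and uniform. They are distinct with probability at least $e^{-k}$, and at least $1/2$ if $k^2\le d$, so conditioning on this only changes $C$. We assume $d\ge2$. Running times count arithmetic operations, and we treat eigendecomposition and convex quadratic programming as polynomial-time primitives.

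If $\psi$ is a random vector and $\psi'$ an independent copy, then
\begin{equation}\label{eq:frob}
\E\ip v\psi^2\le\|v\|^2\big(\E\ip\psi{\psi'}^2\big)^{1/2},
\end{equation}
because the operator norm of $\E[\psi\otimes\psi]$ is at most its Frobenius norm.

\section{Proof Overview}
We state three ingredients and deduce Theorem~\ref{thm:main} from them.

\subsection{Two Easy Cases}
\paragraph{Independent columns} Correlations with the label reveal the support, as noted above.

\paragraph{Low rank} If all columns lie in a space of dimension $D$, then every $f_S$ lies in one space of dimension at most $(D+1)^k$. Least squares succeeds without finding $S$.

\medskip
A general design is split into a low-rank part and a remainder that is spread over many directions.

\begin{definition}
A family $(\psi_j)_{j\in U}$ in a Hilbert space is \emph{$K$-spread} if $\|\psi_j\|\le1$ for all $j$, and $\E_{j\sim U}\ip v{\psi_j}^2\le\|v\|^2/K$ for all $v$.
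\end{definition}

\begin{lemma}[Remainders]\label{lem:tests}
Let $K\ge2$ be an integer, $\tau\in(0,1)$ and $L=\lceil\tau^{-2}\rceil$. For every nonempty $U\subseteq[d]$ one can compute in time $\poly(N,d,L)$ a $(K/2)$-spread family $(\psi_j)_{j\in U}$ such that:
\begin{enumerate}
\item the vectors $x_j-\psi_j$ span a space of dimension at most $K^L$;
\item for any fixed $g,p\in[-1,1]^N$, all but an $8L/(K\tau^2)$ fraction of $j\in U$ satisfy
\[
|\ip{g+px_j}{\psi_j}-\ip p{\psi_j^2}|\le2\tau .
\]
\end{enumerate}
\end{lemma}

So for a random support, $\ip{f_S}{\psi_{i_a}}\approx\ip{\partial_af_S}{\psi_{i_a}^2}$, and monotonicity prevents cancellation on the right. If this correlation is small, the remainder of column $i_a$ is small wherever that column matters. If it is large, $i_a$ is one of the relatively few columns whose remainders correlate with the labels.

\subsection{A Search Tree Fixed in Advance}
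We would like to recurse on those few columns. But that set depends on $S$, and $S$ is no longer random inside it. We therefore fix, before seeing any label, all the sets on which we might recurse.

\begin{theorem}[Search tree]\label{thm:tree}
Let $h\ge1$ be an integer, $\tau\in(0,1)$ and $\Lambda=d^{2/h}(2/\tau)^{C_0h^2}$ for a universal $C_0$. Suppose that a routine, given a nonempty $U\subseteq[d]$, produces a $\Lambda$-spread family $(\psi^U_j)_{j\in U}$ and reports its pairwise inner products to within $\tau^2/8$. With $\poly(d,\Lambda)$ time and calls, one can build a tree of depth at most $h$, whose nodes are nonempty subsets of $[d]$, such that:
\begin{enumerate}
\item every $j\in[d]$ lies in at most $\Lambda$ nodes;
\item for any $v$ with $\|v\|\le1$, given the numbers $\ip v{\psi^U_j}$ to within $\tau$, one can list in time $\poly(d,\Lambda)$ at most $\Lambda$ nodes so that every $j\in[d]$ lies in a listed node $U$ with $|\ip v{\psi^U_j}|\le3\tau$.
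\end{enumerate}
\end{theorem}

The first property lets us take a union bound over all nodes containing $i_a$. It then does not matter how the labels steer the search.

\subsection{From Nodes to a Small Dictionary}
A \emph{box} is a product $Q=U_1\times\dots\times U_k$ of subsets of $[d]$, together with vectors $\psi^a_j$ ($j\in U_a$) of norm at most $1$. It has \emph{rank $D$} if, for each $a$, the vectors $x_j-\psi^a_j$ span at most $D$ dimensions. A tuple $S\in Q$ is \emph{settled} if
\[
\big\langle|\partial_af_S|,(\psi^a_{i_a})^2\big\rangle\le5\tau\qquad\text{for all }a\in[k].
\]
The search leads to a box in which $S$ is settled. This resembles the low-rank case, but the low-rank parts are unbounded, and the search may have chosen a box in which their large entries coincide. Their products are then useless. The following theorem overcomes this at a cost polynomial in the inverse failure probability, for fixed $k$ and $\eps$.

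\begin{theorem}[Dictionary]\label{thm:dict}
For all $k$ and $\eps\in(0,1/2)$ there is $\tau=1/\poly(k/\eps)$ with the following property. Given a box $Q$ of rank $D\ge1$ and $\beta\in(0,1/2)$, a randomized algorithm outputs $R=(D/\beta)^{\poly(k/\eps)}$ vectors $\phi_s\in[-1,1]^N$ in time $\poly(N,d,R)$. Call $S$ \emph{represented} if $\|f_S-\sum_sc_s\phi_s\|_1\le\eps$ for some $c$ with $\sum_s|c_s|\le R$. For every $f:\{0,1\}^k\to[0,1]$, the probability over $S\sim Q$ and the algorithm that $S$ is settled but not represented is at most $2\beta$.
\end{theorem}

This algorithm sees neither $f$ nor the labels.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use Theorem~\ref{thm:dict} with accuracy $\eps'=\eps/6$; this fixes $\tau$ and $L$. For an integer $h$ chosen below, let $\Lambda$ be as in Theorem~\ref{thm:tree} and put
\[
K=\lceil24k\Lambda L/(\tau^2\delta)\rceil,\qquad D=K^L,\qquad\beta=\delta/(6\Lambda^k).
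\]
The algorithm has three steps.
\begin{enumerate}
\item Build the search tree from the remainders of Lemma~\ref{lem:tests}. List nodes for $v=f_S$, using the estimates $\ip y{\psi^U_j}$.
\item For every $k$-tuple of listed nodes, compute the dictionary of the corresponding box.
\item Output the $\widehat y\in[0,1]^N$ of least norm such that $|\ip\phi{\widehat y-y}|\le\eps'/R$ for all $\phi$ in these dictionaries. (The constraints are those of the Dantzig selector \cite{CT07}. Output $0$ if they are infeasible.)
\end{enumerate}
For the analysis, draw in advance the dictionaries of all $k$-tuples of nodes. The tree and the dictionaries are independent of $(S,\xi)$, and $\sum_U|U|\le\Lambda d$. Each of the following events fails with probability at most $\delta/3$.
\begin{itemize}
\item[(a)] For all $a$ and all nodes $U\ni i_a$, $|\ip{f_S}{\psi^U_{i_a}}-\ip{\partial_af_S}{(\psi^U_{i_a})^2}|\le2\tau$. Indeed, fix $a$ and the other indices. By Lemma~\ref{lem:tests}, at most $\Lambda d\cdot8L/(K\tau^2)\le\delta d/(3k)$ values of $i_a$ fail.
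\item[(b)] $S$ is represented in every box that contains it and in which it is settled. The failure probability is at most $2\beta\sum_Q|Q|/d^k\le2\beta\Lambda^k$.
\item[(c)] Every remainder and dictionary vector has inner product at most $s=\min(\tau,\eps'/R)$ with $\xi$ in absolute value. There are at most $2R(\Lambda d)^k$ such vectors, so $N\ge2\sigma^2s^{-2}\ln(12R(\Lambda d)^k/\delta)$ suffices.
\end{itemize}
Assume all three. By (c) the search is valid, so each $i_a$ lies in a listed node $U_a$ with $|\ip{f_S}{\psi^{U_a}_{i_a}}|\le3\tau$. By (a) and monotonicity, $S$ is settled in $U_1\times\dots\times U_k$. By (b), $\|f_S-z\|_1\le\eps'$ for some $z=\sum c_s\phi_s$ with $\sum|c_s|\le R$. By (c), $f_S$ is feasible in step 3, so $\|\widehat y\|\le\|f_S\|$. Hence
\[
\|\widehat y-f_S\|^2\le2\ip{f_S}{f_S-\widehat y}\le2\|f_S-z\|_1+2\ip z{f_S-\widehat y}\le2\eps'+4\eps'=\eps .
\]
Since $\ln d\le\Lambda$, there is $A=\poly(k/\eps)$, independent of $h$, such that $N\ge\sigma^2(\Lambda/\delta)^A$ suffices and the time is $\poly(N,d,(\Lambda/\delta)^A)$. Taking $h=\lceil2A/\gamma\rceil$ gives $(\Lambda/\delta)^A\le\Gamma d^\gamma$.
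\end{proof}

\section{Phase 1: Building the Search Tree}
The tree comes from a covering property of spread families: their correlation graphs can be covered by small sets with little overlap. Graphs here are undirected, and a loop counts once in the degree.

\begin{lemma}\label{lem:cover}
Let $\theta\in(0,1)$, $M\ge1$, and let $T\ge2$ be even. Put $\lambda=(\theta/8)^T$ and $\alpha=10^{-6}\theta^4d^{-2/T}$. Let $U\subseteq[d]$ and let $(\psi_j)_{j\in U}$ be $K$-spread with $K\ge(4TM/\lambda)^2$. Given a graph on $U$ with $\ip{\psi_i}{\psi_j}\ge\theta$ on every edge, one can find in time $\poly(d,T)$ a family of sets of size at most $|U|/M$ such that every edge lies inside some set and every vertex lies in at most $\Lambda_0=1+\alpha^{-1}\ln d$ sets.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
The root is $[d]$. At a node $U$, join $i$ and $j$ (possibly equal) if their reported inner product is at least $3\tau^2/8$. Edges then have inner product at least $\theta=\tau^2/4$, and non-edges less than $\tau^2/2$. The children of $U$ are the sets given by Lemma~\ref{lem:cover} with $M=d^{1/h}$ and $T=2h^2$. The lemma applies if $C_0$ is large, and the depth is at most $h$. Since $\ln d\le h^2d^{1/h^2}$, we have $\Lambda_0=O(h^2\tau^{-8}d^{2/h^2})$, and therefore
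\begin{equation}\label{eq:count}
(h+1)(4\Lambda_0/\tau^2)^h\le\Lambda .
\end{equation}
Each index lies in at most $(h+1)\Lambda_0^h$ nodes, which proves the first property.

The search starts at the root and lists each node it visits. At $U$, let $A_+$ and $A_-$ consist of the indices whose estimates are at least $2\tau$ and at most $-2\tau$. In each of the two, choose a maximal subset $J$ with no edge between distinct members, and call its members \emph{centers}. Then
\[
(|J|\tau)^2\le\Big\|\sum_{j\in J}\psi^U_j\Big\|^2\le|J|+|J|^2\tau^2/2,
\]
so there are at most $4/\tau^2$ centers in all. Visit every child that contains a center. By \eqref{eq:count}, at most $\Lambda$ nodes are listed.

Every center has a loop, since its vector has norm at least $\tau$. So every $j\in A_+\cup A_-$ is adjacent to a center and lies in a visited child. Consequently, at a deepest listed node $U$ containing a given $j$, we have $j\notin A_+\cup A_-$, and $|\ip v{\psi^U_j}|\le3\tau$.
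\end{proof}

\subsection{Covering the Correlation Graph}
The argument adapts the random-walk method by which Arora, Barak and Steurer \cite{ABS15} find small non-expanding sets in graphs with many large eigenvalues.

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Call a nonempty set of non-isolated vertices a \emph{core} if each of its vertices has at least an $\alpha$ fraction of its neighbors in the set. We show how to find a core of size at most $|U|/M$ whenever there is an edge. This suffices: output the core, delete the edges inside it, and repeat. Each appearance of a vertex multiplies its degree by at most $1-\alpha$, so it appears at most $\Lambda_0$ times.

Let $P$ be the random walk on the non-isolated vertices, and let $\pi\propto\deg$ be its stationary distribution. For a vertex set $B$, let $P_B$ be $P$ with the rows and columns outside $B$ set to zero. It is self-adjoint on $L^2(\pi)$.

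To look for a core in $B$, repeatedly remove a vertex with less than an $\alpha$ fraction of its neighbors remaining. Whatever survives is a core. If nothing survives, order $B$ by removal time. For $u$ supported on $B$, Cauchy--Schwarz bounds the adjacency form by
\[
2\sum_{\text{edges }i\le j}|u_i||u_j|\le2\Big(\sum_i\alpha\deg(i)u_i^2\Big)^{1/2}\Big(\sum_j\deg(j)u_j^2\Big)^{1/2}.
\]
So in this case
\begin{equation}\label{eq:nocore}
\|P_B\|_{\mathrm{op}}\le2\sqrt\alpha .
\end{equation}

Let $V=\{j:\pi(j)\ge1/(4|U|)\}$. We try the sets
\[
H=\{j:\pi(j)\ge M/|U|\},\qquad B_i=\{j\in V:\ P_V^t(i,j)>4TM\pi(j)\text{ for some }1\le t\le T\}\quad(i\in V).
\]
All have size at most $|U|/M$; for $B_i$ this follows from $\pi(B_i)\le1/(4M)$ and $B_i\subseteq V$. Suppose that none contains a core.

A stationary step has both ends in $V$ with probability at least $1/2$, because $\pi(V)\ge3/4$. It has both ends in $H$ with probability at most $2\sqrt\alpha\le1/4$. By symmetry it goes from $V\setminus H$ to $V$ with probability at least $1/8$. Define vector-valued functions $\Psi(j)=\psi_j$ and $\Phi(j)=\psi_j\one[j\in V\setminus H]$, both of norm at most $1$ in $L^2(\pi)$. Then $\ip{P_V\Phi}\Psi_\pi\ge\theta/8$, so $\|P_V\Phi\|_\pi\ge\theta/8$. As $T$ is even, the spectral theorem and Jensen's inequality give $\ip\Phi{P_V^T\Phi}_\pi\ge\lambda$. Thus some $i\in V$ satisfies
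\begin{equation}\label{eq:walk}
\sum_jP_V^T(i,j)\ip{\Phi(i)}{\Phi(j)}\ge\lambda .
\end{equation}

Split the walks in this sum according to whether they are outside $B_i$ at some time $t\in[T]$. Those first outside at time $t$ have a sub-distribution bounded by $4TM\pi$ at that time. By stationarity the bound persists until time $T$. Summing over $t$ gives a measure of mass at most $1$ that is bounded by $4T^2M\pi$. Since $\pi(j)<M/|U|$ outside $H$, Cauchy--Schwarz and spreadness bound its contribution by
\[
\Big(4T^2M\sum_j\pi(j)\ip{\Phi(i)}{\Phi(j)}^2\Big)^{1/2}\le\frac{2TM}{\sqrt K}\le\frac\lambda2 .
\]
The other walks are in $B_i$ at all times $1,\dots,T$. By \eqref{eq:nocore}, their total mass is at most
\[
\max_{j\in B_i}\,(P_{B_i}^{T-1}\one)(j)\le(2\sqrt\alpha)^{T-1}\cdot2\sqrt d\le0.256\,\lambda ,
\]
where we used $\pi(j)\ge1/(4d)$ on $V$, $2\sqrt\alpha=0.128\,(\theta/8)^2d^{-1/T}$ and $2(T-1)\ge T$. The two bounds contradict \eqref{eq:walk}.
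\end{proof}

\subsection{Constructing the Remainders}
We choose a gap in the spectrum, as in spectral regularity lemmas \cite{Sze11}, separately for each column.

\begin{proof}[Proof of Lemma~\ref{lem:tests}]
The operator $\E_{j\sim U}[x_j\otimes x_j]$ has trace at most $1$. For $0\le l\le L$, let $\Pi_l$ project onto its top $\min(K^l,N)$ eigenvectors. The remaining eigenvalues are at most $K^{-l}$, so
\begin{equation}\label{eq:tail}
\E_{j\sim U}\ip v{x_j-\Pi_lx_j}^2\le K^{-l}\|v\|^2\qquad\text{for all }v .
\end{equation}
By orthogonality, each $j$ has a level $l(j)<L$ with $\|(\Pi_{l(j)+1}-\Pi_{l(j)})x_j\|\le\tau$. Put $\psi_j=x_j-\Pi_{l(j)+1}x_j$. The first property is clear, and summing \eqref{eq:tail} over $l\ge1$ shows that the family is $(K/2)$-spread.

For the second property write, with $l=l(j)$,
\[
\ip{g+px_j}{\psi_j}-\ip p{\psi_j^2}=\ip{p\,(\Pi_{l+1}-\Pi_l)x_j}{\psi_j}+\ip{g+p\,\Pi_lx_j}{\psi_j}.
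\]
The first term is at most $\tau$ in absolute value. The vector $g+p\,\Pi_lx_j$ has norm at most $2$ and lies in $E_l=\mathrm{span}(g)+p\cdot\mathrm{range}(\Pi_l)$, which has dimension at most $2K^l$. By \eqref{eq:tail}, the second term has mean square at most
\[
4\sum_{l<L}\E_j\|\Pi_{E_l}(x_j-\Pi_{l+1}x_j)\|^2\le8L/K .
\]
Markov's inequality completes the proof.
\end{proof}

\section{Phase 2: Building the Dictionary}
We prove Theorem~\ref{thm:dict} by showing that a short dictionary represents a noticeable part of any dense set of settled tuples. Two general tools are needed.

\subsection{Two Tools}
The first finds, inside any dense set of tuples, a distribution that behaves like a product. It is a weighted form of the density-restoring step used in communication complexity and additive combinatorics \cite{GLM16,KM23}.

\begin{lemma}\label{lem:dense}
Let $\mathcal B\subseteq Q$ have density at least $\beta$, and let $\eta\in(0,1]$. There are distributions $\mu$ on $\mathcal B$ and $\nu_a$ on $U_a$, with densities at most $\beta^{-2k/\eta}$ and $\beta^{-2/\eta}$ relative to the uniform distributions on $Q$ and $U_a$, such that:
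\begin{enumerate}
\item $\E_{S\sim\mu}\prod_ag_a(i_a)\le\prod_a\|g_a\|_{L^{1+\eta}(\nu_a)}$ for all $g_a\ge0$;
\item for any maps $e_a:U_a\to\{0,1\}^2$, the laws of $(e_a(i_a))_{a\le k}$ under $\mu$ and under $\nu=\prod_a\nu_a$ are within total variation distance $2k\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Maximize $\E_{S\sim Q}[\one_{\mathcal B}(S)\prod_a\varrho_a(i_a)]$ over $\varrho_a\ge0$ with $\E_{j\sim U_a}\varrho_a(j)^{1+\eta}=1$. The maximum $\lambda$ is at least $\beta$. With the other factors fixed, the objective is $\E_j[\varrho_a(j)G(j)]$ for some $0\le G\le1$. The equality case of H\"older's inequality gives $\varrho_a^\eta=G/\lambda$, so $\varrho_a\le\beta^{-1/\eta}$. Let $\mu$ have density $\one_{\mathcal B}\prod_a\varrho_a/\lambda$, and let $\nu_a$ have density $\varrho_a^{1+\eta}$. The density bounds follow. The first property is maximality, applied to the normalized functions $\varrho_ag_a$.

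Taking indicators for $g_a$ shows that each outcome $\omega$ of $(e_a(i_a))_a$ has $\nu(\omega)\ge\mu(\omega)^{1+\eta}$. Hence $\mu(\omega)-\nu(\omega)\le\eta\,\mu(\omega)\ln(1/\mu(\omega))$. The right sides sum to at most $\eta\ln4^k\le2k\eta$.
\end{proof}

The second tool finds a dictionary that competes, in $L^1$, with every low-dimensional approximation of a random vector. It is gradient boosting \cite{Fri01} with directions shared among all values of the vector.

\begin{lemma}\label{lem:boost}
Let $\kappa\in(0,1)$. From $R_0$ independent samples of a random vector $u\in[0,1]^N$, one can compute $R_0$ vectors $\phi_s\in[-1,1]^N$ in time $\poly(N,R_0)$ with the following property. Let $\err(u)$ be the minimum of $\|u-\sum_sc_s\phi_s\|_1$ over $\sum_s|c_s|\le\kappa R_0$. For any fixed subspace $E$ and any $u^*\in E$ jointly distributed with a fresh $u$, independently of the samples,
\[
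\E\big(\err(u)-\|u-u^*\|_1-\kappa\big)_+\le\big(\dim E\cdot\E\|u^*\|^2\big)^{1/2}\Big(\frac2{\kappa R_0}\Big)^{1/4}.
\]
\end{lemma}
\begin{proof}
Let $H$ be the Huber loss, with $H(0)=0$ and $H'(v)=\max(-1,\min(1,v/\kappa))$. For each $u$ we define iterates $z_s(u)$, starting at $z_0=0$, with loss $\E_nH(u(n)-z_s(n))$ and residual $r_s(u)=H'(u-z_s(u))$. In round $s$, take a new sample $u_s$ and put $\phi_s=r_s(u_s)$; this is computed by replaying the earlier rounds on $u_s$. Then set
\[
z_{s+1}(u)=c\,\big(z_s(u)+\kappa\ip{r_s(u)}{\phi_s}\phi_s\big),
\]
where $c\in[0,1]$ minimizes the loss. The coefficients of $z_s(u)$ have $\ell_1$-norm at most $\kappa s$, and the optimality of $c$ gives $\ip{r_s(u)}{z_s(u)}\ge0$.

Since $H'$ is $(1/\kappa)$-Lipschitz, round $s$ lowers the loss by at least $\frac\kappa2\ip{r_s(u)}{\phi_s}^2$. The initial loss is at most $1$, so some $s<R_0$ has $\E\ip{r_s(u)}{r_s(u_s)}^2\le2/(\kappa R_0)$. For this $s$, \eqref{eq:frob} (conditionally on the earlier rounds) and Jensen's inequality give $\E\|\Pi_Er_s(u)\|^2\le\dim E\cdot(2/(\kappa R_0))^{1/2}$. Finally, $vH'(v)\ge|v|-\kappa$, so
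\[
\err(u)-\kappa\le\ip{r_s}{u-z_s}\le\ip{r_s}u\le\|u-u^*\|_1+\|\Pi_Er_s\|\,\|u^*\| .
\]
Apply Cauchy--Schwarz.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dict}}
Put $\eps_0=\eps/20$ and
\[
B=\frac{2k}{\eps_0},\quad t=\frac{\eps_0}{8k\sqrt B},\quad m=\Big\lceil t^{-4}\ln\frac k{\eps_0}\Big\rceil,\quad\tau=\frac{\eps_0t^2}{5km},\quad\eta=\frac{\eps_0}{4k^2m},\quad\kappa=\frac{\eps_0}{4^k},\quad\Delta=\beta^{-2k(m+2)/\eta}.
\]

\paragraph{The algorithm}
There are $\lceil2\Delta/\beta\rceil$ independent stages. A stage draws a collection $J$ of independent \emph{probes} $j_{a,0},\dots,j_{a,m}\sim U_a$ for each $a$. Position $a$ is \emph{kept} at row $n$ if $|\psi^a_{j_{a,r}}(n)|\le t$ for all $1\le r\le m$. Let $A_J(n)$ be the set of kept positions. Write $\ell_1(v)=v$ and $\ell_0(v)=1-v$. For $A\subseteq[k]$ and $z\in\{0,1\}^k$ define
\begin{equation}\label{eq:task}
u_{S,A,z}(n)=\one[A_J(n)=A]\prod_{a\notin A}\ell_{z_a}\big(x_{j_{a,0}}(n)\big)\prod_{a\in A}\ell_{z_a}\big(x_{i_a}(n)\big).
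\end{equation}
The stage applies Lemma~\ref{lem:boost} to $u_{S,A,z}$ with $S\sim Q$ and $(A,z)$ uniform, and adds the resulting $R_0$ vectors to the dictionary. We choose $R_0$ below.

\paragraph{One stage makes progress}
Fix $f$ and the earlier stages. Let $\mathcal B$ be the set of settled tuples not yet represented, and suppose that it has density at least $\beta$. Take $\mu$ and $\nu_a$ from Lemma~\ref{lem:dense}. Let $\E^*$ denote expectation when $S\sim\mu$ and, independently, each $j_{a,r}\sim\nu_a$. This law of $(S,J)$ has density at most $\Delta$ relative to the uniform one.

The vector $\widetilde f_S=\sum_{A,z}f(z)u_{S,A,z}$ is $f_S$ with each argument that is not kept replaced by a probe's bit. This replacement changes little.

\begin{claim}\label{cl:replace}
$\E^*\|f_S-\widetilde f_S\|_1\le2\eps_0$.
\end{claim}
\begin{proof}
Fix a row $n$ and let $\alpha_a(n)=\Pr_{j\sim\nu_a}[|\psi^a_j(n)|>t]$. Given $J$, the error at this row is a $[0,1]$-valued function of the bits $x_{i_a}(n)$. So we may draw $S$ from $\nu$ at a cost of $2k\eta$. Now make the replacements one at a time. At every step the arguments are independent bits with the same laws as before, and they are independent of $A_J(n)$. Position $a$ is replaced with probability at most $m\alpha_a(n)$. The expected error under $\nu$ is therefore at most
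\[
m\sum_a\alpha_a(n)\,\E_\nu|\partial_af_S(n)|=m\sum_a\E_\nu\Big[\one\big[|\psi^a_{i_a}(n)|>t\big]\,|\partial_af_S(n)|\Big].
\]
Return from $\nu$ to $\mu$, at a cost of $2k\eta$ in each expectation. Bound the indicator by $\psi^a_{i_a}(n)^2/t^2$ and average over $n$. Since $\mu$ is supported on settled tuples, the total is at most $2k\eta+km(2k\eta+5\tau/t^2)\le2\eps_0$.
\end{proof}

Next we approximate the vectors \eqref{eq:task} in low dimension. Call row $n$ \emph{bad} for $J$ if some kept position $a$ has
\[
\alpha_a(n)>t^4,\qquad\E_{j\sim\nu_a}\psi^a_j(n)^2>B,\qquad\text{or}\qquad\E_{j\sim U_a}\psi^a_j(n)^2>B .
\]
Let $u^*_{S,A,z}$ vanish on bad rows. On the other rows, define it by \eqref{eq:task} with $x_{i_a}-\psi^a_{i_a}$ in place of $x_{i_a}$.

\begin{claim}\label{cl:lowrank}
$\E^*\sum_{A,z}\|u_{S,A,z}-u^*_{S,A,z}\|_1\le3\eps_0$.
\end{claim}
\begin{proof}
If $\alpha_a(n)>t^4$, then $a$ is kept with probability at most $e^{-mt^4}$. By Markov's inequality, each of the other two conditions holds on at most a $1/B$ fraction of rows. So the expected fraction of bad rows is at most $k(e^{-mt^4}+2/B)\le2\eps_0$. At a bad row the errors sum to $1$.

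At any other row, expanding the product bounds the sum of the errors by $\prod_{a\in A_J(n)}(1+2|\psi^a_{i_a}(n)|)-1$. For a kept $a$, splitting at height $t$ and using H\"older's inequality shows that the function $j\mapsto\psi^a_j(n)$ has norm at most $t+\sqrt B\,\alpha_a(n)^{1/4}\le2t\sqrt B$ in $L^{4/3}(\nu_a)$, and hence in $L^{1+\eta}(\nu_a)$. By the first property in Lemma~\ref{lem:dense}, the $\mu$-expectation of the sum of errors is at most $(1+4t\sqrt B)^k-1\le\eps_0$.
\end{proof}

For fixed $J$, all the vectors $u^*_{S,A,z}$ lie in one space of dimension at most $4^k(D+1)^k$. The last condition defining bad rows gives $\E_{S\sim Q}\|u^*_{S,A,z}\|^2\le(1+\sqrt B)^{2k}$. Choose $R_0=(D/\beta)^{\poly(k/\eps)}$ so that the bound of Lemma~\ref{lem:boost} is at most $\eps_0/(4^k\Delta)$. That lemma bounds the mean of a nonnegative quantity, so passing to $\E^*$ costs a factor of at most $\Delta$. Together with the two claims, and averaging also over the samples of the stage, this gives
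\[
\E^*\Big[\|f_S-\widetilde f_S\|_1+\sum_{A,z}\err(u_{S,A,z})\Big]\le2\eps_0+3\eps_0+4^k\kappa+\eps_0<\eps/2 .
\]
With probability at least $1/2$ the bracket is at most $\eps$. In that case, combining the approximations of the $u_{S,A,z}$ with weights $f(z)$ represents $S$, with coefficients of $\ell_1$-norm at most $4^k\kappa R_0\le R_0$. Returning to the uniform law of $(S,J)$, the stage removes at least $|Q|/(2\Delta)$ tuples from $\mathcal B$ in expectation.

\paragraph{Conclusion}
The set $\mathcal B$ only shrinks, and at most $|Q|$ tuples can be removed. So the probability that its density is still at least $\beta$ after $\lceil2\Delta/\beta\rceil$ stages is at most $\beta$. Its expected final density is at most $2\beta$. Take $R=\lceil2\Delta/\beta\rceil R_0$. \qed

\section{The Random Design Setting}
\subsection{Learning under an Arbitrary Distribution}
\begin{proof}[Proof of Theorem~\ref{thm:pac}]
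Consider first an experiment with $N$ samples, in which each label is independently doubled or replaced by $0$, with probability $1/2$ each. Given $X$ and $S$, the new labels are independent, lie in $[0,2]$ and have mean $f_S$. By Hoeffding's inequality the noise is $1$-sub-gaussian. Apply Theorem~\ref{thm:main} with accuracy $\eps/4$ and failure probability $\eps\delta/4$. By Markov's inequality, for all but a $\delta$ fraction of supports the algorithm fails with probability at most $\eps/4$. For such $S$, its expected squared error at a uniformly random row is at most $\eps/2$.

The learner stores $N-1$ samples with labels modified in this way, a random position in $[N]$, and its coins. To predict at $x$, it inserts $x$ at that position with label $0$, runs the algorithm, and returns the corresponding entry. This is the experiment above, conditioned on an event of probability $1/2$. The expected error is thus at most $\eps$.
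\end{proof}

\subsection{Selecting Real-Valued Features}
We now prove Theorem~\ref{thm:select}. Norms and inner products are taken under $\mathcal D$. For a large constant $C_1$ put $b=\lceil C_1k^2/\eps\rceil^2$, $q=b^2$ and $\tau=1/q$. If $q>d$, output all features. Otherwise let $\Lambda$ be as in Theorem~\ref{thm:tree}, for an $h$ chosen at the end, and put $K=40k\Lambda q^4/\eps$.

\paragraph{Ranks}
Draw $q$ independent uniform indices, the \emph{anchors}. For a point $x$, order $[d]$ by the values $x_j$, breaking ties by index. Let $r_j(x)\in\{0,\dots,q\}$ count the anchors that do not come after $j$. Let $t_1\le\dots\le t_q$ be the anchors' values, and put $t_0=t_1$.

Let $G(x)=\max_c\Pr_{j\sim[d]}[r_j(x)=c]$. Cut the order into blocks of length $\lceil2d\ln q/q\rceil$. Except with probability $1/q$, every full block contains an anchor, and then each rank occurs in at most two blocks. So $\E G\le\bar G:=7\ln q/q$.

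Put $g(c_1,\dots,c_k)=f(t_{c_1},\dots,t_{c_k})$ and $g_S=g(r_{i_1},\dots,r_{i_k})$. The oscillations of a monotone $F:\R\to[0,1]$ over the intervals cut out by the anchors sum to at most $1$, so $\E_j|F(x_j)-F(t_{r_j})|\le G(x)$. Changing one argument at a time gives
\begin{equation}\label{eq:quant}
\E\|f_S-g_S\|_1\le k\bar G .
\end{equation}

\paragraph{Remainders}
At a node $U$ we predict the ranks from a few features, by the boosting argument of \cite{TTV09,HKRR18}. Maintain functions $p_j$ with values in $[0,q]$, initially zero. Let $c_j$ be $p_j$ rounded to a nearest integer, and put $\psi_j=(r_j-p_j)/q$ and $\psi_{j,c}=\psi_j\one[c_j=c]$. We want
\begin{equation}\label{eq:calib}
\mathcal Q(v):=\E_{j\sim U}\sum_c\ip v{\psi_{j,c}}^2\le\|v\|^2/K\qquad\text{for all }v .
\end{equation}
As in \eqref{eq:frob}, this holds once $\mathcal Q(\phi)\le\rho:=1/((q+1)K^2)$ for every $\phi=\psi_{j',c'}$. Estimate all inner products among these vectors to within $\rho/(12(q+1))$, by numbers in $[-1,1]$. This determines each $\mathcal Q(\phi)$ to within $\rho/6$. Stop if all these estimates are at most $\rho/2$. Otherwise choose a $\phi$ with a larger estimate, let $e_{j,c}$ be the estimate of $\ip\phi{\psi_{j,c}}$, and replace each $p_j$ by $p_j+q\,e_{j,c_j}\phi$, clipped to $[0,q]$. As $|\phi|\le1$, this lowers $\E_j\|\psi_j\|^2$ by at least
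\[
\E_j\sum_c\big(2e_{j,c}\ip\phi{\psi_{j,c}}-e_{j,c}^2\big)=\mathcal Q(\phi)-\E_j\sum_c\big(e_{j,c}-\ip\phi{\psi_{j,c}}\big)^2\ge\rho/4 .
\]
So there are at most $4/\rho$ updates. Every $p_j$ depends only on the anchors and on the set $I_U$ of indices $j'$ used in updates. By \eqref{eq:calib}, the family $(\psi_j)$ is $K/(q+1)$-spread, hence $\Lambda$-spread.

\paragraph{The algorithm}
Build the search tree from these remainders and list nodes for $v=f_S$. Nodes of equal depth are processed in parallel, and each round of estimates uses a fresh batch of samples. With $\poly(\Lambda)$ samples in all, every estimate is accurate except with probability $\eps/10$. (Abort if a size bound is violated.) Let $H=(\Lambda+1)\ln(q+1)$ and draw $m=\lceil C_1k^4H/\eps^2\rceil$ further uniform indices $j_1,\dots,j_m$. The output $I$ consists of the anchors, these indices, and the sets $I_U$ of all nodes that are listed or contain some $j_s$. Thus $|I|\le\poly(\Lambda)$.

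\paragraph{Each argument can be predicted}
Fix $a$ and the indices other than $i_a$. Let $g_{a,c}$ be $g_S$ with $c$ as its $a$-th argument. At any node $U$, \eqref{eq:calib} gives
\[
\E_{j\sim U}\ip{g_{a,c_j}}{\psi_j}^2=\E_{j\sim U}\Big(\sum_c\ip{g_{a,c}}{\psi_{j,c}}\Big)^2\le(q+1)^2/K .
\]
So, except with probability $k\Lambda(q+1)^2/(K\tau^2)\le\eps/10$, this inner product is at most $\tau$ in absolute value for $j=i_a$, for all $a$ and all nodes containing $i_a$. Let $\mathcal E$ be the event that this holds and all estimates are accurate.

On $\mathcal E$, take a listed node $U_a\ni i_a$ as in Theorem~\ref{thm:tree}. Let $\widehat c_a$ and $\psi$ be its rounded prediction and remainder for $i_a$, and put $\Delta_a=g_S-g_{a,\widehat c_a}$. Then $|\ip{\Delta_a}\psi|\le4\tau+\|f_S-g_S\|_1$. By monotonicity, $\Delta_a\psi$ has a fixed sign. Where $|\psi|\ge1/b$ we have $|\Delta_a|\le b|\Delta_a\psi|$. Elsewhere $|r_{i_a}-\widehat c_a|\le b$, so $|\Delta_a|\le|g_{a,r_{i_a}+b}-g_{a,r_{i_a}-b}|$, with ranks clipped to $\{0,\dots,q\}$. By telescoping, the last quantity has mean at most $2bG(x)$ over $i_a$. With \eqref{eq:quant},
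\begin{equation}\label{eq:single}
\E\big[\one_{\mathcal E}\|\Delta_a\|_1\big]\le b(4\tau+k\bar G)+2b\bar G=O(k\ln b/b).
\end{equation}

\paragraph{All arguments at once}
We use the pinning argument of \cite{Mon08,RT12}. Fix the anchors and the tree. Let $Z_j$ consist of $r_j$ and the predictions $c_j$ from \emph{all} nodes containing $j$. As a function of $x\sim\mathcal D$ it has entropy at most $H$. Let $Y_s$ consist of the anchors' values and $Z_{j_1},\dots,Z_{j_s}$. Let $H_s$ be the conditional entropy of $Z_j$ given $Y_s$, averaged over independent uniform $j,j_1,\dots,j_s$. This sequence is non-increasing and lies in $[0,H]$.

Compare the law of $(Y_s,Z_{i_1},\dots,Z_{i_k})$ with the law in which the $Z_{i_a}$ are resampled independently given $Y_s$. By the chain rule, their relative entropy has expectation $\sum_{a=0}^{k-1}(H_s-H_{s+a})\le k(H_s-H_{s+k})$. For some $s<m$ this is at most $k^2H/m$. By Pinsker's inequality, the total variation distance $\zeta$ between the two laws then has $\E\zeta\le k\sqrt{H/m}$.

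Under the second law, the ranks $r_{i_a}$ remain independent given $(Y_s,\widehat c_1,\dots,\widehat c_k)$, whichever nodes $U_a$ were selected. Let $F$ be the conditional mean of $g_S$ given these variables, under that law. It is a $[0,1]$-valued function of $x_I$. The Efron--Stein inequality \cite{ES81} says that a function $g$ of independent variables has variance at most $\sum_a\E(g-g_a)^2$, whenever $g_a$ does not depend on the $a$-th variable. So $\E(g_S-F)^2\le\sum_a\E\Delta_a^2$ under the second law. Returning to the true law,
\[
\|f_S-F\|^2\le2\|f_S-g_S\|_1+\sum_a\|\Delta_a\|_1+(k+1)\zeta .
\]
The function $\E[y\mid x_I]$ does at least as well as $F$. By \eqref{eq:quant} and \eqref{eq:single}, the expected error is at most $\eps/5+O(k^2\ln b/b+k^2\sqrt{H/m})\le\eps/2$. Finally, a suitable $h=O(1/\gamma)$ makes all the $\poly(\Lambda)$ bounds at most $N$. \qed

\section{Lower Bounds}
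A statistical query returns $\E\phi(x,y)$, for a chosen $\phi$ with values in $[-1,1]$, up to a given tolerance. Say that a task \emph{needs work $W$} if no algorithm that knows $\mathcal D$ and makes $W$ queries of tolerance $1/W$ solves it with probability $1/2$. The first part below is standard \cite{KLPV87,BFJ94}. The second shows that ease under product distributions does not in general transfer to random supports.

\begin{theorem}\label{thm:lower}
Let the labels lie in $\{0,1\}$. Each of the following holds for infinitely many $d$.
\begin{enumerate}
\item For even $k$, there are a monotone $f$ and a distribution for which error below $1/8$ on worst-case supports needs work $d^{\Omega(k)}$.
\item For $k=2m^2$, there is a function $f$ that is learnable in time $\poly(2^k,d,1/\eps)$ under every product distribution, and a distribution for which error below $1/(8(k+1)^2)$ on a random support needs work $d^{m/8}$.
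\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $\E[y\mid x]=g+c\chi$, where $g$ is fixed with values in $[0,1]$, $0<c\le1/2$, and $\chi$ is uniform among $W^4$ orthonormal functions. Answer every query as if the mean were $g$. By Bessel's inequality, each answer is invalid for at most $W^2$ choices of $\chi$. A hypothesis has error below $c^2/2$ for at most one choice. The success probability is thus at most $(W^3+1)/W^4$.

For the first part, let $x=(z,\one-z)$ with $z$ uniform in $\{0,1\}^{d/2}$. Let $f$ be the DNF for the parity of $k/2$ bits, with each literal treated as a separate argument. Suitable supports give $\binom{d/2}{k/2}$ orthogonal parities, with $g=c=1/2$.

For the second, encode bits as signs, put $r=m^2$, and let
\[
f(s_1,s_1',\dots,s_r,s_r')=\frac12+\frac1{k+1}\Big(\sum_{a=1}^rs_as_a'+\frac12\prod_{a=1}^rs_a\Big).
\]
Under a product distribution, $\E[(x_i-\E x_i)x_jy]$ vanishes for all $j\ne i$ if $i$ is irrelevant. It is at least $\mathrm{Var}(x_i)/(2k+2)$ if $i$ is relevant and $j$ is its partner. So these $d^2$ statistics reveal a set of relevant variables that includes all those of variance at least $\eps/(2k)$. Learning a table on this set gives error $\eps$.

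Now let $\mathbb F$ be a field whose order $q$ is a large power of two. Index $d=q^{2m}$ features by pairs $v,w\in\mathbb F^m$, and put $x_{v,w}=(-1)^{\mathrm{Tr}(v^\top Zw)}$, where $Z\in\mathbb F^{m\times m}$ is uniform and $\mathrm{Tr}$ is the trace to $\mathbb F_2$. A product of features is the character indexed by the sum of their matrices $vw^\top$. Let the $a$-th pair of the support be $(v_a,w_a),(v_a',w_a')$. For $t\in\mathbb F^r$, replace it by
\[
(v_a+t_av_a',\,w_a),\qquad(v_a',\,w_a'+t_aw_a).
\]
This preserves the uniform law of the support and every product $s_as_a'$. It shifts the index of the character $\prod_as_a$ by $\sum_at_av_a'w_a^\top$. By the Schwartz--Zippel lemma, the $r$ matrices $v_a'w_a^\top$ are linearly independent with probability at least $1-2r/q$. In that case a uniform $t$ puts us in the situation of the first paragraph, with $c=1/(2k+2)$ and $W^4=q^r=d^{m/2}$.
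\end{proof}

\section{Conclusions}
Random supports remove the $d^{\Omega(k)}$ barrier for monotone regression on every Boolean design. We have not optimized the polynomials in $k/\eps$, and their degrees are large. For linear functions the bounds of \cite{CMS25} remain much better.

Three questions are left open. Can $d^{o(1)}$ samples be improved to $\poly(\log d)$? Can the time be reduced to $\poly(2^k,d)$, matching the uniform distribution? And does Theorem~\ref{thm:main} extend to Lipschitz monotone functions of real features, where we obtain only feature selection?

\end{document}
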